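\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\detox}{\textsc{Detox}}

\title{\detox{} Revisited: A Short Proof of Robustness\\ from One Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training can be protected from Byzantine nodes by replicating work in small random groups, taking a majority vote in each group, and robustly aggregating averages of the votes. Rajput, Wang, Charles and Papailiopoulos introduced this scheme, \detox{}, and showed that with logarithmic redundancy its gradient error matches that of a fault-free mini-batch up to a logarithmic factor. Their proof passes through hypergeometric estimates, a tail bound for dependent variables, and a separate analysis of each of three aggregators. In this work, we give a short, self-contained proof of their theorem. We bound two to the power of the number of inaccurate averages by a product, take its expectation, and apply Markov's inequality once. The same event serves the geometric median, the coordinate-wise median and the trimmed mean. The proof also allows a Byzantine fraction of $1/8$ in place of $1/80$, and removes the dimension from the guarantees for the two coordinate-wise aggregators.
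\end{abstract}

\section{Introduction}

A parameter server that averages the gradients of its compute nodes has to trust all of them, since one node can steer the average to any vector it likes \cite{blanchard}. Nodes that may return arbitrary vectors are called Byzantine. One defense against them is to use a median or a trimmed mean instead of the average \cite{chen,yin}. Another is to have each gradient computed several times \cite{draco}.

\detox{} \cite{detox} uses both defenses. Its main guarantee \cite[Theorem~3]{detox} concerns $q$ Byzantine nodes that form a small constant fraction of the cluster. If each gradient is computed about $2\log_2 q$ times, then from $b$ samples of variance $\sigma^2$ the server recovers the full gradient, with probability $1-2\delta$, to within $\mathcal{O}(\sigma\sqrt{\ln(1/\delta)/b})$ using the geometric median. For the coordinate-wise median and the trimmed mean in dimension $d$, the bound has $\ln(d/\delta)$ in place of $\ln(1/\delta)$.

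The original proof has several stages. It estimates a hypergeometric sum to bound the expected number of Byzantine votes, treating groups of size three separately. It converts this into a tail bound through a negative correlation argument and an inequality of Linial and Luria \cite{linial}. Conditioned on there being few such votes, it combines Chebyshev's and Hoeffding's inequalities with a lemma of Minsker \cite{minsker} to handle the geometric median. The other two aggregators each need a further argument and a union bound over coordinates.

\paragraph{Our contributions.}
We prove all three parts of the theorem from the observation that, for nonnegative numbers $a_i$,
\begin{equation}\label{eq:product}
2^{\#\{i\,:\,a_i\ge 1\}}\;\le\;\prod_i(1+a_i).
\end{equation}
We use it twice. For the majority vote, $a_i$ counts the minimal Byzantine majorities inside a group of nodes. For the sampling noise, $a_i$ is a normalized squared error. In both cases the expected product can be bounded directly. One application of Markov's inequality then shows that $7/8$ of the inputs to the final aggregator lie in a small ball around the true gradient, and a few deterministic lines place all three outputs in a ball three times as large.

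The proof needs no hypergeometric sum, no correlation inequality between groups, no Chernoff--Hoeffding bound and no union bound, and it invokes no result from the literature. What it gives up is a factor of about three in the constant in front of the error, which the statement in \cite{detox} leaves unspecified.

\paragraph{Related work.}
The algorithm and the theorem are due to Rajput et al.\ \cite{detox}, and theirs is the only earlier proof that we know of. Later work on redundancy, such as \cite{byzshield}, studies the different model in which the adversary selects its nodes after seeing the assignment.

Our ingredients have precedents. The median of means goes back to Nemirovski and Yudin \cite{ny}. The plan of showing that most block means are accurate and then arguing deterministically is the one used by Minsker \cite{minsker} and, with Byzantine nodes, in \cite{chen,detox}. Our treatment of the geometric median is the standard triangle inequality argument; compare the Banach space bound in \cite[Lemma~2.1(b)]{minsker}. It is also known that coordinate-wise rules admit dimension-free Euclidean bounds. Allouah et al.\ \cite{allouah} obtain such bounds by summing squared errors over coordinates, as we do; see also \cite{bertolotti} for the median of means and \cite{sharma} for a machine-checked bound on the trimmed mean. Lemma~\ref{lem:ball} is a crude form of these facts, chosen for its short proof.

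Bounding an exponential moment by expanding a product over subsets is a device of Panconesi and Srinivasan \cite{ps}; see also \cite{ik}. One could instead handle the dependence between groups by quoting the theory of negative association \cite{jp}, but that imports more than the problem needs. Our contribution is the arrangement in which corruption and noise are controlled by a single product, so that none of this machinery is required.

\section{Problem Setup}\label{sec:setup}

We work in the model of \cite{detox}. A parameter server (PS) minimizes $F(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\real^d$ with the help of $p$ compute nodes. Fix an iteration, let $w$ be the current model, and put $G=\nabla F(w)$. The PS draws a fresh batch of $b$ samples. Given the past, their gradients are independent, each with mean $G$ and with expected squared distance at most $\sigma^2$ from $G$. All norms are Euclidean. An estimate $\hat G$ is a \emph{$\Delta$-inexact gradient oracle} if $\|\hat G-G\|\le\Delta$.

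\paragraph{Byzantine nodes.}
A set $Q$ of $q$ nodes is Byzantine, and $\epsilon=q/p<1/2$. This set is fixed before the PS makes its random choices. The vectors that its members send are unrestricted: they may be coordinated, and may depend on the data and on every random choice of the PS. The other nodes are honest and return what they are asked to compute.

\section{\detox{} Leaves Few Byzantine Votes}\label{sec:filter}

We first recall the algorithm. Let $r$ be odd, with $r\mid p$ and $p\mid b$, and write $\hat p=p/r$. Before training, the PS splits the nodes uniformly at random into \emph{node groups} $A_1,\dots,A_{\hat p}$ of size $r$. Each iteration then has three steps.
\begin{enumerate}
\item The batch is cut into $\hat p$ parts of $b/\hat p$ samples. Every node of $A_j$ is asked for the average gradient $g_j$ over part $j$. The \emph{vote} $z_j$ is the vector returned by a majority of $A_j$, or $0$ if there is none.
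\item The indices $1,\dots,\hat p$ are split, independently of the batch, into $k\le\hat p$ \emph{vote groups} $Z_1,\dots,Z_k$ whose sizes differ by at most one. Let $\hat z_i$ be the average of the votes $z_j$ with $j\in Z_i$.
\item The PS applies a robust aggregator to $\hat z_1,\dots,\hat z_k$.
\end{enumerate}
Here $k$ is the number of vote groups, as in Section~4 and the proofs of \cite{detox}.

\subsection{Counting the Byzantine Majorities}

Call $z_j$ a \emph{Byzantine vote} if most nodes of $A_j$ belong to $Q$, and let $\hat q$ be the number of such votes. Every other vote satisfies $z_j=g_j$. The quantity that governs $\hat q$ is
\[
\lambda:=\frac qr\,(4\epsilon)^{(r-1)/2}.
\]
Our first three statements are numbered as their counterparts in the arXiv version of \cite{detox}. Appendix~\ref{app:proofs} contains the complete proofs.

\begin{theorem}\label{thm:filter}
For every odd $r$, we have $\E[\hat q]\le\lambda$ and $\E[2^{\hat q}]\le e^{\lambda}$.
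\end{theorem}

Since $\lambda\le 2(q/r)(40\epsilon(1-\epsilon))^{(r-1)/2}$, this contains the precise form of \cite[Theorem~1]{detox} given in the appendix of that paper. With logarithmic redundancy $\lambda$ is small: if $q\ge1$, $\epsilon\le1/8$ and $r\ge3+2\log_2q$, then
\begin{equation}\label{eq:lambda}
\lambda\le\frac qr\,2^{-1-\log_2q}=\frac1{2r}\le\frac16 .
\end{equation}
If $q=0$, then $\lambda=0$.

\begin{cor}\label{cor:tail}
Let $\epsilon\le1/8$, $r\ge3+2\log_2q$ and $\delta\in(0,1)$. Then $\hat q\le1+\log_2(1/\delta)$ with probability at least $1-\delta$.
\end{cor}

We record the corollary only for comparison. The next section uses the bound on $\E[2^{\hat q}]$ directly.

\section{One Event Makes All Three Estimators Robust}\label{sec:robust}

We consider the same three aggregators of $\hat z_1,\dots,\hat z_k$ as \cite{detox}. The \emph{geometric median} $\hat G_1$ is any minimizer of $x\mapsto\sum_i\|\hat z_i-x\|$. The \emph{coordinate-wise median} $\hat G_2$ takes a median in each coordinate. The \emph{$\frac14$-trimmed mean} $\hat G_3$ discards, in each coordinate, the $\lfloor k/4\rfloor$ smallest and the $\lfloor k/4\rfloor$ largest values and averages the rest.

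Let $s=(b/\hat p)\lfloor\hat p/k\rfloor$ be the smallest number of samples behind a vote group. Then $s=b/k$ if $k$ divides $\hat p$, and $s\ge b/(2k)$ in general.

\begin{theorem}\label{thm:main}
For every odd $r$ and every $k\le\hat p$,
\begin{equation}\label{eq:main}
\Prob\left[\max_{u\in\{1,2,3\}}\|\hat G_u-G\|>\frac{12\sigma}{\sqrt s}\right]\le e^{\lambda-k/42}.
\end{equation}
In particular, suppose that $\epsilon\le1/8$ and $r\ge3+2\log_2q$. Let $\delta\in(0,1/2)$ and $L\ge\ln(1/\delta)$, and let $k$ be $128L$ rounded up or down. Then with probability at least $1-\delta$, all of $\hat G_1,\hat G_2,\hat G_3$ are $200\,\sigma\sqrt{L/b}$-inexact gradient oracles.
\end{theorem}

Taking $L=\ln(1/\delta)$ gives part 1 of \cite[Theorem~3]{detox}, and taking $L=\ln(d/\delta)$ gives parts 2 and 3. In the notation of that theorem, $c=1/8$ and $c_1=c_2=c_3=200$. The original proof has $c=1/80$. For equal vote groups it gives an error between $4\sigma\sqrt{k/b}$ and $3\sqrt2\,\sigma\sqrt{k/b}$, depending on the aggregator, where \eqref{eq:main} gives $12\sigma\sqrt{k/b}$.

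Two further consequences need no extra work. First, $L=\ln(1/\delta)$ is allowed for $\hat G_2$ and $\hat G_3$ as well, so neither their error bound nor their number of vote groups has to grow with $d$. Second, \eqref{eq:main} applies when the redundancy is less than logarithmic. If $k=\lceil42(\lambda+\ln(1/\delta))\rceil$ is at most $\hat p$, this choice gives error $\mathcal{O}\big(\sigma\sqrt{(\lambda+\ln(1/\delta))/b}\big)$ with probability at least $1-\delta$.

\section{Conclusion}

In this paper, we derived the robustness of \detox{} from the inequality \eqref{eq:product}. A vote group can be spoiled by a Byzantine majority or by an unlucky sample, and either cause contributes a factor of at least two to a product of small expectation. The aggregator enters only through Lemma~\ref{lem:ball}. Any other rule that stays near a ball containing $7/8$ of its inputs therefore has a guarantee of the same order.

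\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:filter}}

\begin{proof}
By symmetry, $\hat q$ has the same distribution if the node groups are fixed and $Q$ is a uniformly random set of $q$ nodes. A given set of $t\le q$ nodes then lies in $Q$ with probability $\prod_{i=0}^{t-1}\frac{q-i}{p-i}\le\epsilon^t$. For $t>q$ the probability is $0$.

Put $m=(r+1)/2$ and $\rho=\binom rm\epsilon^m$. Let $Y_j$ be the number of $m$-element subsets of $A_j$ that lie in $Q$, so that $\hat q=\#\{j:Y_j\ge1\}$. The node groups are disjoint. Hence, for $J\subseteq\{1,\dots,\hat p\}$, the product $\prod_{j\in J}Y_j$ counts how many of $\binom rm^{|J|}$ given sets, each of $m|J|$ nodes, lie in $Q$. Its expectation is therefore at most $\rho^{|J|}$. This gives $\E[\hat q]\le\sum_j\E[Y_j]\le\hat p\rho$ and, by \eqref{eq:product},
\[
\E[2^{\hat q}]\le\E\prod_{j=1}^{\hat p}(1+Y_j)\le\sum_J\rho^{|J|}=(1+\rho)^{\hat p}\le e^{\hat p\rho}.
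\]
Finally, $2\binom rm=\binom rm+\binom r{m-1}\le2^r$, so $\hat p\rho\le\frac pr\,2^{r-1}\epsilon^{(r+1)/2}=\lambda$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tail}}

\begin{proof}
By Markov's inequality, Theorem~\ref{thm:filter} and \eqref{eq:lambda}, $\Prob[2^{\hat q}>2/\delta]\le e^{1/6}\delta/2\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the deterministic step.

\begin{lemma}\label{lem:ball}
If all but at most $k/8$ of $\hat z_1,\dots,\hat z_k$ are within distance $R$ of $G$, then $\hat G_1,\hat G_2,\hat G_3$ are within distance $3R$ of $G$.
\end{lemma}

\begin{proof}
Translate so that $G=0$, and let $I=\{i:\|\hat z_i\|\le R\}$.

Let $x=\hat G_1$ and suppose that $\|x\|>3R$. By the triangle inequality, $\|\hat z_i-x\|-\|\hat z_i\|$ is at least $\|x\|-2R\ge\|x\|/3$ for $i\in I$, and at least $-\|x\|$ for $i\notin I$. The sum over all $i$ is then at least $(\frac7{24}-\frac18)k\|x\|>0$, contradicting the minimality of $x$.

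Let $x=\hat G_2$ or $x=\hat G_3$, and fix a coordinate $\ell$. For either rule, at least $k/4$ of the values $\hat z_{i,\ell}$ are $\ge x_\ell$ and at least $k/4$ are $\le x_\ell$. So at least $k/4$ indices satisfy $|\hat z_{i,\ell}|\ge|x_\ell|$, and at least $k/8$ of them belong to $I$. Thus $\frac k8x_\ell^2\le\sum_{i\in I}\hat z_{i,\ell}^2$. Summing over $\ell$ gives $\frac k8\|x\|^2\le kR^2$, so $\|x\|\le\sqrt8\,R\le3R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R=4\sigma/\sqrt s$ and $N=\#\{i:\|\hat z_i-G\|>R\}$. Let $y_i$ be the average of the true gradients $g_j$ over $j\in Z_i$. At most $\hat q$ vote groups contain a Byzantine vote, and $\hat z_i=y_i$ for all the others. So whatever the Byzantine nodes send, \eqref{eq:product} gives
\begin{equation}\label{eq:key}
2^N\le2^{\hat q}\prod_{i=1}^k\left(1+\frac{\|y_i-G\|^2}{R^2}\right).
\end{equation}
(If $\sigma=0$, then $y_i=G$ almost surely, and we read the fractions as $0$.)

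Let $\mF$ consist of the node groups, the earlier iterations and the current vote groups. It determines $\hat q$ and $G$. Given $\mF$, the $y_i$ are averages over disjoint sets of at least $s$ independent sample gradients. They are therefore independent, with $\E[\|y_i-G\|^2\mid\mF]\le\sigma^2/s=R^2/16$. Taking expectations in \eqref{eq:key}, first given $\mF$, and using Theorem~\ref{thm:filter},
\[
\E[2^N]\le\E[2^{\hat q}]\,(1+\tfrac1{16})^k\le e^{\lambda+k/16}.
\]
Since $\frac{\ln2}8-\frac1{16}>0.024>\frac1{42}$, Markov's inequality yields
\[
\Prob[N>k/8]\le2^{-k/8}e^{\lambda+k/16}\le e^{\lambda-k/42}.
\]
When $N\le k/8$, Lemma~\ref{lem:ball} bounds all three errors by $3R=12\sigma/\sqrt s$. This proves \eqref{eq:main}.

For the second assertion, $L>1/2$ implies $126L\le k\le130L$. By \eqref{eq:lambda}, the failure probability is at most $e^{1/6-3L}\le e^{1/6}\delta^3\le\delta$. As $s\ge b/(2k)$, the error is at most $12\sigma\sqrt{260L/b}\le200\,\sigma\sqrt{L/b}$.
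\end{proof}

\end{document}
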